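# Degrees of Freedom of the Band-Limited Channel: A Landau–Widom Formula in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many degrees of freedom does a band-limited signal have on a long interval when its size is not measured by energy? We consider signals constrained in $L^p(\mathbb R)$ and observed in $L^q$ during $T$ Nyquist intervals. For $p=q<\infty$ and fixed $0<\epsilon<1$, we prove that the number of degrees of freedom at level $\epsilon$ is
$$T+\frac{2}{p\pi^2}\log(\epsilon^{-p}-1)\log T+O(1)\qquad(T\to\infty).$$
The limiting form of this formula holds for $p=q=\infty$, and the case $p=2$ is the formula of Landau and Widom. For $q<p$ the excess over $T$ is asymptotic to $\pi^{-2}(1/q-1/p)\log^2T$, and we determine the count up to $o(\log T)$. For $p=q$ we also obtain the profile of the generalised singular values and locate the essential dimension of slowly growing order.

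## I. Introduction

The question of this paper is how the $2WT$ theorem depends on the norms used by the transmitter and the receiver. We normalise the bandwidth so that $2W=1$.

When both ends measure energy, the answer is classical. Landau and Pollak [3] showed that about $T$ modes are available. Slepian [4] predicted the next term, and Landau and Widom [5] proved that the number of singular values greater than $\epsilon\in(0,1)$ is
$$T+\frac1{\pi^2}\log\frac{1-\epsilon^2}{\epsilon^2}\,\log T+o(\log T).$$
Estimates that are uniform in $\epsilon$ have since been obtained by Karnik, Romberg and Davenport [6], Kulikov [7], Kulikov and Dam Larsen [8], and Azimifard [9]. All of these results concern the eigenvalues of a Hilbert space operator.

Somaraju and Trumpf [1] observed that peak constraints and amplitude receivers lead to norms with no inner product. They defined degrees of freedom, generalised singular values and essential dimension for such channels, and later identified their singular values with Kolmogorov numbers [2]. The band-limited channel motivates their definitions, but they do not evaluate it in the new norms.

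Outside Hilbert space the leading term is known. It is the subject of the theory of mean dimension in $L^p$; see Dinh Dung [10] and Magaril-Il'yaev [11]. The closest work is that of Melkman [12]. For band-limited functions bounded outside the observation interval, he established the approximate dimension $T$ in the uniform norm and characterised the optimal subspaces. We know of no determination of the second term for any pair $(p,q)\ne(2,2)$, although for $p=q=\infty$ it may be implicit in [12], which we know from its published summary.

We find the second term for every pair $1\le q\le p\le\infty$. These are exactly the pairs for which the leading term is $T$. For $p=q$ our remainder is bounded. The proofs use no spectral theory, and for $p=q=2$ we claim only a different route to the classical formula.

### A. Channel Model

For $1\le p\le\infty$, the space of transmitter functions is $PW^p$. It consists of the entire functions of exponential type at most $\pi$ that lie in $L^p(\mathbb R)$, and carries the $L^p(\mathbb R)$ norm. The space of receiver functions is $L^q(0,T)$, $1\le q\le\infty$, and the channel is the compact operator
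$$\Gamma:PW^p\to L^q(0,T),\qquad \Gamma f=f|_{(0,T)}.$$
Scalars may be real or complex, with dimensions counted over the chosen field.

As in [1], the *number of degrees of freedom at level $\epsilon$*, written $\mathcal N_{p,q}(\epsilon,T)$, is the least dimension of a subspace $\mathcal U\subset L^q(0,T)$ such that $\operatorname{dist}(\Gamma f,\mathcal U)\le\epsilon\|f\|_p$ for all $f\in PW^p$.

### B. Outline

Section II explains the mechanism and gives examples. Section III states the results and Section IV concludes. All proofs are in the Appendix.

## II. Motivation

The reasoning in this section is heuristic. Write $I=(0,T)$ and $J=\mathbb R\setminus[0,T]$. The function $\sin\pi x$ has about $T$ zeros in $I$. Suppose we lower its envelope on $I$ by a factor $\mu$ and keep it band-limited. The phase then changes by the conjugate function of $(\log\mu)\mathbf 1_I$, which puts about
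$$\frac2{\pi^2}\log\frac1\mu\,\log T$$
additional zeros in $I$.

These zeros should count the modes with $\|f\|_{L^p(I)}\ge\mu\|f\|_{L^p(J)}$. Such modes have gain at least $\mu(1+\mu^p)^{-1/p}$. One may therefore guess that the count, expressed in terms of $\mu$, does not depend on $p$.

The difficulty is that a constant factor in $\mu$ changes the count by a multiple of $\log T$, which is the size of the term we seek. Sampling inequalities with unspecified constants cannot detect it. We use a sampling inequality and a reconstruction inequality whose constants cancel exactly. Both constants are given by
$$\kappa_r=\Big(\int_0^1|\sin\pi t|^r\,dt\Big)^{1/r},\qquad \kappa_\infty=1 .$$

### A. Examples

**Example II.1.** If a band-limited modulating signal has bounded peak deviation and the receiver responds to peak error, then $p=q=\infty$.

**Example II.2.** If the same transmitter is paired with the integrated-amplitude receiver of [1], then $p=\infty$ and $q=1$. An energy receiver gives $q=2$. In both cases errors accumulate over the interval, so its middle must be resolved more accurately than its ends. This produces a second logarithm.

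## III. Main Results

### A. Degrees of Freedom for Equal Exponents

**Theorem III.1.** *Let $1\le p\le\infty$ and $0<\epsilon<1$. Put $\mu=\epsilon(1-\epsilon^p)^{-1/p}$, with $\mu=\epsilon$ if $p=\infty$. There is a constant $C$, depending only on $p$, such that*
$$\Big|\mathcal N_{p,p}(\epsilon,T)-T-\frac2{\pi^2}\log\frac1\mu\,\log T\Big|\le C(1+|\log\mu|)^{400}$$
*whenever $T\ge C(1+|\log\mu|)^{400}$.*

We have not tried to reduce the exponent. The upper bound comes from a linear operator of finite rank. The lower bound comes from a subspace in which every signal has gain greater than $\epsilon$. The same formula therefore counts the approximation, Gelfand and Bernstein numbers of $\Gamma$ that exceed $\epsilon$.

### B. Degrees of Freedom for Unequal Exponents

**Theorem III.2.** *Let $1\le q<p\le\infty$ and $\gamma=1/q-1/p$. For each fixed $\epsilon>0$, as $T\to\infty$,*
$$\mathcal N_{p,q}(\epsilon,T)=T+\frac{\gamma}{\pi^2}\log^2T+\frac2{\pi^2}\log T\,\log\frac{\kappa_q(2\log T)^\gamma}{\kappa_p\,\epsilon}+o(\log T).$$

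The first three terms, of orders $T$, $\log^2T$ and $\log T\log\log T$, do not depend on the noise level. For the peak-limited transmitter and amplitude receiver of Example II.2,
$$\mathcal N_{\infty,1}(\epsilon,T)=T+\frac{\log^2T}{\pi^2}+\frac2{\pi^2}\log T\,\log\frac{4\log T}{\pi\epsilon}+o(\log T).$$

The following elementary observation shows that in the remaining cases even the leading term is different.

**Proposition III.3.** *If $1\le p<q\le\infty$ and $\epsilon>0$, then $\limsup_{T\to\infty}\mathcal N_{p,q}(\epsilon,T)/T<1$.*

### C. Generalised Singular Values and Essential Dimension

Let $p=q$. The generalised singular values are $\epsilon_m=\inf\{\epsilon>0:\mathcal N_{p,p}(\epsilon,T)<m\}$. The *essential dimension of order $n$* is the smallest $m$ that maximises $\epsilon_{m-\lfloor n/2\rfloor}-\epsilon_{m+\lceil n/2\rceil}$ [1]. Put
$$\Psi_p(x)=\big(1+e^{p\pi^2x/2}\big)^{-1/p},\qquad \Psi_\infty(x)=\min\big(1,e^{-\pi^2x/2}\big).$$

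**Corollary III.1.** *Let $1\le p=q\le\infty$ and $T\to\infty$. Uniformly in $m\ge1$,*
$$\epsilon_m=\Psi_p\Big(\frac{m-T}{\log T}\Big)+O\Big(\frac1{\log T}\Big).$$
*If $n\to\infty$ and $n=o(\log T)$, then the essential dimension of order $n$ is*
$$T+\Big(\frac{2\log p}{p\pi^2}+o(1)\Big)\log T,$$
*where $(\log p)/p$ is read as $0$ for $p=\infty$.*

Thus for $1<p<\infty$ the knee lies beyond $T$ by a positive multiple of $\log T$.

## IV. Conclusion

The Landau–Widom formula does not depend on an inner product. Written in terms of the ratio of the norms inside and outside the interval, it is the same in every $L^p$. When the receiver has the smaller exponent, the excess over $T$ has order $\log^2T$.

We have not determined the essential dimension of a fixed order, including order one, nor the asymptotics for $q>p$.

## Appendix: Proofs of Theorems

*Proof Outline.* Lemma A.1 constructs an entire function $S$ with a prescribed envelope. We consider signals $S(z)\sum c_k/(z-\lambda_k)$, where the $\lambda_k$ are zeros of $S$ lying all in $I$ or all in $J$. Lemma A.2 bounds the coefficients by the signal on that set. Lemma A.3 bounds the signal on the other set by the coefficients. Zeros in $J$ give the upper bounds, and zeros in $I$ give the lower bounds.

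We use the following standard facts [15]. If $f\in PW^p$, then $\|f\|_\infty+\|f'\|_\infty\le C\|f\|_p$ and $|f(x+iy)|\le e^{\pi|y|}\|f\|_\infty$. The values of $f$ on a separated real sequence belong to $l^p$ (Plancherel–Pólya).

### Notation

Constants in $C$, $O(\cdot)$ and $\lesssim$ depend only on $p$ and $q$ unless stated otherwise. We call $I$ and $J$ the two *sides*, and put
$$\delta(x)=\min(|x|,|x-T|),\quad Q(z)=\frac{z(T-z)}T,\quad \rho=|Q|,\quad s(x)=\log\Big|\frac{x}{T-x}\Big|,\quad \ell=2\log T.$$
For a side $E$, let $E_a=\{x\in E:\delta(x)\ge a\}$. The map $s$ takes each side bijectively onto $\mathbb R$, up to one point, and we write $ds=dx/\rho$. Directly from the definitions,
$$\rho\ge\frac\delta2,\qquad \rho\le2\delta\ \text{ if }\delta\le T,\qquad \Big(\frac{\rho(x)}{\rho(y)}\Big)^{1/2}\le1+\frac{|x-y|}{\delta(y)}.\tag{1}$$
If $x$ and $y$ are on opposite sides, then $|x-y|\ge\delta(x)+\delta(y)$ and
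$$\frac{\sqrt{\rho(x)\rho(y)}}{\pi|x-y|}=P(s(x)-s(y)),\qquad P(t)=\frac1{2\pi\cosh(t/2)},\qquad\int_{\mathbb R}P=1.\tag{2}$$

Given $\Lambda\ge2$, let $h=\lceil(C_0\Lambda)^{20}\rceil$ and $L=h^{10}$, where $C_0=C_0(p,q)$ is sufficiently large. We always assume $T\ge L^2$.

We have $\log\rho=\log T-|s|-2\log(1\pm e^{-|s|})$, and $E_L$ corresponds to $|s|\le\log(T/L\mp1)$, with the upper signs for $I$. Hence, on either side,
$$\int_{E_L}ds=\ell-2\log L+O(1),\qquad\int_{E_L}\log\rho\,ds=\log^2T+O(\log^2L).\tag{3}$$

A locally Lipschitz function $U:\mathbb R\to\mathbb R$ is *admissible* if $|U(0)|,|U(T)|\le\Lambda$ and $|U'|\le\Lambda/(1+\delta)$.

### Auxiliary results

Entire functions with real zeros and a prescribed envelope, up to constant factors, are constructed in the multiplier lemma of Lyubarskii and Seip [13]. We need a version in which the factor tends to one.

**Lemma A.1.** *To each admissible $U$ one can assign an increasing function $\nu$, with $\nu(0)=0$, and a real entire function $S$, whose zeros are simple and are the points $\lambda_k=\nu^{-1}(k)$, $k\in\mathbb Z$, so that:*

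*(a) $|\nu'-1|\le(h+\delta)^{-9/10}$.*

*(b) $|S|=e^U|\sin\pi\nu|\,(1+O(\delta^{-3/4}))$ where $\delta\ge L/2$, and $|S|\le e^{\sqrt L}$ where $\delta\le L$.*

*(c) $\nu(T)-T$ is linear in $U$ and equals $\pi^{-2}\big(\int_{J_L}U\,ds-\int_{I_L}U\,ds\big)+O(L)$.*

*(d) If $U(x)-\beta\log(1+|x|)$ is bounded, then $|S(z)|\asymp(1+|z|)^\beta e^{\pi|\operatorname{Im}z|}$ outside the discs $|z-\lambda_k|<1/4$. Here the constants may depend on all the data.*

*(e) Uniform convergence of admissible functions $U$ implies locally uniform convergence of $\nu$ and $S$.*

*Proof.* Let $H$ be analytic in the upper half-plane, with real part the Poisson integral of $U$ and with $\operatorname{Im}H(ih)=0$. Then $H'(z)=(\pi i)^{-1}\int U'(t)(t-z)^{-1}dt$.

Bound $(1+\delta(t))^{-1}$ by $(1+|t|)^{-1}+(1+|t-T|)^{-1}$. Split the first resulting integral at $|t|=|z|/2$ and $|t|=2|z|$, and treat the second likewise. This gives
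$$|H'(x+iy)|\le\frac1\pi\int\frac{|U'(t)|\,dt}{|t-x-iy|}\lesssim\Lambda\,\frac{\log(2+\delta(x)+y)+\log^+(1/y)}{1+\delta(x)+y}.\tag{4}$$
For $y\ge1$ the same integral bounds $|H''|$. Define $\nu(x)=x-\pi^{-1}\operatorname{Im}H(x+ih)$. By the choice of $h$,
$$|\nu'-1|,\ |\nu''|\le\omega:=(h+\delta)^{-9/10},$$
which proves (a).

Let $\sigma(u)=u-\lfloor u\rfloor-\frac12$. For $z=x+iy$ with $y>0$, set
$$B(z)=\int_{\mathbb R}\frac{\sigma(\nu(t))}{t-z}\,dt,\qquad S(z)=\frac i2\exp\big(H(z+ih)-i\pi z+B(z)\big),$$
where the integral is improper. Put $w=\nu(x)+iy$. The Fourier series of $\sigma$ gives $\int\sigma(u)(u-w)^{-1}du=\log(1-e^{2\pi iw})$. Substituting $u=\nu(t)$ and subtracting,
$$B(z)-\log(1-e^{2\pi iw})=\int\sigma(\nu(t))\,\frac{\nu(t)-w-\nu'(t)(t-z)}{(t-z)(\nu(t)-w)}\,dt.\tag{5}$$

The denominator has modulus at least $|t-z|^2/2$. For $|t-x|\le(h+\delta(x))/2$ the numerator is
$$\lesssim\omega(x)\big(\min(|t-x|,|t-x|^2)+y\big),$$
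so this range contributes $O(\omega(x)\log(h+\delta(x)))$. The integral of $\omega$ over any interval of length $r$ is $O(r^{1/10})$. Thus for $r\le|t-x|\le2r$ the numerator is $\lesssim r^{1/10}+|t-z|\omega(t)$, and this range contributes $O(r^{-9/10})$.

Summing over dyadic $r$ shows that $B$ converges, locally uniformly, and that
$$|S(z)|=e^{\operatorname{Re}H(z+ih)}\,|\sin\pi w|\,\exp O\big((h+\delta(x))^{-4/5}\big).\tag{6}$$
Away from the $\lambda_k$, the function $B$ extends continuously to $\mathbb R$, with $\operatorname{Im}B=\pi\sigma(\nu)$. There $\arg S=-\pi\lfloor\nu\rfloor$, so $S$ is real. By (6) and reflection, $S$ is entire and has the stated zeros.

Integrate (4) over $0<y<h$. For $\delta\ge L/2$ we get
$$|\operatorname{Re}H(x+ih)-U(x)|\lesssim\Lambda h\,\delta^{-1}\log\delta\lesssim\delta^{-3/4}.$$
For $\delta\le L$ we get $|\operatorname{Re}H(x+ih)|\lesssim\Lambda\log^2L$. With (6), this proves (b).

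Next,
$$\nu(T)-T=\frac1{\pi^2}\int U(t)\operatorname{Re}\Big(\frac1{t-T-ih}-\frac1{t-ih}\Big)dt.$$
The kernel is $O(1/(h+\delta))$ everywhere, and equals $-1/Q+O(h/\delta^2)$ for $\delta\ge L$. Since $|U|\lesssim\Lambda\log(2+\delta)$, (c) follows.

Under the hypothesis of (d), $\operatorname{Re}H(z+ih)-\beta\log(1+|z|)$ is bounded, so (6) gives (d).

In (e), $H$, $\nu$ and $\nu'$ converge locally uniformly. Dominated convergence in (5) gives pointwise convergence of $S$ off the real axis. By (6) and Vitali's theorem the convergence is locally uniform. ∎

To suppress the signal near the endpoints we use
$$R_I=\Big(\frac{Q}{Q+L/4}\Big)^L,\qquad R_J=\Big(\frac{Q}{Q-L/4}\Big)^L.$$
The function $R_E$ tends to $1$ at infinity and has zeros of order $L$ at $0$ and $T$. Its two poles have order $L$ and lie on the side opposite to $E$, in $\{\delta\le L/2\}$. On that opposite side, $|R_E|\ge1$ wherever $\delta\ge L-1$.

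On $E$ itself, $|R_E|=(\rho/(\rho+L/4))^L\le1$. On $E\setminus E_L$ the base of this power is at most $\min(8/9,\rho)$, so (b) gives
$$|R_ES|\le e^{-L/10}\min(1,\rho)\quad\text{on }E\setminus E_L.\tag{7}$$

Write $\delta_k=\delta(\lambda_k)$, $\rho_k=\rho(\lambda_k)$ and $\eta_k=\delta_k^{-3/4}$. Call $\nu^{-1}([k-\frac12,k+\frac12])$ the $k$th *cell*. If it meets $E_L$, then it lies in $E_{L/2}$ and has length $1+O(\eta_k)$. On it $\rho=\rho_k(1+O(\eta_k))$, and for finite $r\in\{p,q\}$ the integral of $|\sin\pi\nu|^r$ over it is $\kappa_r^r(1+O(\eta_k))$.

Fix a side $E$ and a set $Z\subset\{k:\lambda_k\in E_L\}$. For $c=(c_k)_{k\in Z}$ define
$$F_c(z)=\sum_{k\in Z}\frac{c_k}{z-\lambda_k},\qquad a_k=\pi\rho_k^{1/2}|c_k|,\qquad b_k=(1-\delta_k^{-2/3})a_k,\qquad [c]_r=\Big(\sum_{k\in Z}\frac{b_k^r}{\rho_k}\Big)^{1/r},$$
with $[c]_\infty=\sup b_k$. Summing over cells and using (3) gives $\sum_Z1/\rho_k\le\ell$. Hence
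$$[c]_{r_1}\le\ell^{1/r_1-1/r_2}[c]_{r_2}\qquad(r_1\le r_2).\tag{8}$$
If some $[c]_r$ is finite, then so is $[c]_1$. Thus $\sum|c_k|/|\lambda_k|<\infty$ and the series for $F_c$ converges. By (2), for $x$ on the opposite side,
$$|F_c(x)|\le\rho(x)^{-1/2}\sum_{k\in Z}P(s(x)-s(\lambda_k))\frac{a_k}{\rho_k}.\tag{9}$$

For $r\in\{p,q\}$ and $|\log\alpha|\le\Lambda$, we say that $U$ has *form $(\alpha,r)$* on a side if $e^U=\alpha\rho^{1/2-1/r}$ on the part of that side where $\delta\ge1$.

**Lemma A.2.** *Suppose the admissible function $U$ has form $(\alpha,r)$ on $E$. There is a linear map $f\mapsto c(f)$, defined for continuous $f\in L^r(E_{L-1})$, such that*
$$\alpha\kappa_r[c(f)]_r\le\|f\|_{L^r(E_{L-1})},$$
*and such that $c(SF_c)=c$ whenever $[c]_r<\infty$.*

*Proof.* For $r=\infty$, take $c_k(f)=f(\lambda_k)/S'(\lambda_k)$ and note that $|S'(\lambda_k)|=\pi\alpha\rho_k^{1/2}(1+O(\eta_k))$.

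Let $r<\infty$. Let $g_k$ be the smaller of the two gaps adjacent to $\lambda_k$. The intervals $\Delta_k=\lambda_k+g_k[-\frac12,\frac12]$, $k\in Z$, lie in $E_{L-1}$ and have disjoint interiors. With all $t$-integrals taken over $[-\frac12,\frac12]$, put
$$W(t)=\sin\pi t\,\cos^{r-1}\pi t,\qquad\phi_k(f)=g_k\int\frac fS(\lambda_k+g_kt)\,W(t)\,dt,$$
$$M_0=\int\frac{W(t)}t\,dt,\qquad M(u)=-\int\frac{W(t)}{u+t}\,dt=\int\frac{tW(t)}{u^2-t^2}\,dt\quad(|u|\ge1).$$
Then $0<M(u)\lesssim u^{-2}$ and $|M'(u)|\lesssim|u|^{-3}$. Let $M_*=\sum_{n\ne0}M(n)$. The partial fraction expansion of $\pi\cot\pi t$ gives
$$M_0-M_*=\pi\kappa_r^r.\tag{10}$$
Set $M_{kj}=M((\lambda_k-\lambda_j)/g_k)$ for $j\ne k$, and $M_{kk}=0$. If $f=SF_c$, then
$$\phi_k(f)=M_0c_k-\sum_{j\in Z}M_{kj}c_j.\tag{11}$$

We claim that
$$\sum_{j\in Z}\max(M_{kj},M_{jk})\,(\rho_k/\rho_j)^{1/2}\le M_*+C\eta_k.\tag{12}$$
For $0<|j-k|\le\delta_k/4$, both arguments of $M$ have modulus $|k-j|(1+O(\eta_k))$. By (1), the corresponding term is
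$$M(k-j)+O\big(\eta_k|k-j|^{-2}+\delta_k^{-1}|k-j|^{-1}\big).$$
For the other $j$, (1) bounds the term by $C|k-j|^{-2}+C|k-j|^{-1}\delta_j^{-1}$. The sum of $1/\delta_j$ over any $n\ge2$ indices is $O(\log n)$, so dyadic summation bounds the total of these terms by $C\delta_k^{-1}\log\delta_k$. This proves (12).

Put $A_{kj}=M_{kj}(\rho_k/\rho_j)^{1/2}$. By (12),
$$\sum_jA_{kj}\le M_*+C\eta_k,\qquad\sum_k\frac{A_{kj}}{\rho_k}\le\frac{M_*+C\eta_j}{\rho_j}.\tag{13}$$
By Schur's test and (10), the matrix $(M_{kj})$ has norm less than $M_0$ for the norm $(\sum a_k^r/\rho_k)^{1/r}$.

Lemma A.1(a),(b) give $|S(\lambda_k+g_kt)|\ge(1-C\eta_k)\alpha\rho_k^{1/2-1/r}|\sin\pi t|$. Hölder's inequality then yields
$$\pi\rho_k^{1/2}|\phi_k(f)|\le(1+C\eta_k)\pi\kappa_r^r\,y_k,\qquad y_k:=\frac{\rho_k^{1/r}\|f\|_{L^r(\Delta_k)}}{\alpha\kappa_r}.$$
So for every $f$ the system (11) has a unique solution of finite norm. We take this solution as $c(f)$. It is linear in $f$, and $c(SF_c)=c$.

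Taking moduli in (11) and dividing by $1+C\eta_k$,
$$\pi\kappa_r^r\,y_k\ge(1-C\eta_k)M_0a_k-\sum_jA_{kj}a_j.$$
Multiply by $a_k^{r-1}/\rho_k$ and sum over $k$. Young's inequality $a^{r-1}b\le(1-\frac1r)a^r+\frac1rb^r$, together with (13) and (10), gives
$$\sum\frac{a_k^{r-1}y_k}{\rho_k}\ge\sum(1-C\eta_k)\frac{a_k^r}{\rho_k}.$$
Applying Young's inequality on the left,
$$\sum\frac{y_k^r}{\rho_k}\ge\sum(1-Cr\eta_k)\frac{a_k^r}{\rho_k}\ge[c(f)]_r^r,$$
because $Cr\eta_k\le\delta_k^{-2/3}$. This is the required inequality. ∎

The next lemma is Schur's proof of Hilbert's inequality. The mass removed near the endpoints absorbs all the errors.

**Lemma A.3.** *Suppose the admissible function $U$ has form $(\alpha,r)$ on the side $E'$ opposite to $E$. If $[c]_r<\infty$, then*
$$\|R_{E'}SF_c\|_{L^r(E')}\le\alpha\kappa_r[c]_r.$$

*Proof.* For $x$ on either side, let $P_x$ be the probability measure $P(s(x)-s(y))\,dy/\rho(y)$ on the opposite side. By (1) and (2),
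$$P_x\{\delta\le L/2\}\gtrsim\frac{L^{1/2}\rho(x)^{1/2}}{L+\delta(x)},\qquad\int_{\delta\ge L/2}\delta^{-2/3}dP_x\lesssim\frac{L^{-1/6}\rho(x)^{1/2}}{L+\delta(x)}.$$
For the first estimate, use the points next to the endpoint nearest to $x$. Since $L$ is large, it follows that
$$\int_{\delta\ge L/2}(1+C\delta^{-2/3})\,dP_x+\tfrac12P_x\{\delta\le L/2\}\le\begin{cases}1&\text{for all }x,\\1-\delta(x)^{-1/2}&\text{if }\delta(x)\ge L.\end{cases}\tag{14}$$
On a cell in $\{\delta\ge L/2\}$, the density of $P_x$ varies by a factor $1+O(1/\delta)$.

Put
$$\Pi(x,k)=\frac{P(s(x)-s(\lambda_k))}{1-\delta_k^{-2/3}},\qquad V=\frac{|R_{E'}S|}{\alpha\rho^{1/2-1/r}}.$$
By (9), on $E'$ we have
$$|R_{E'}SF_c|\le\alpha\rho^{-1/r}V\sum_k\Pi(\cdot,k)\frac{b_k}{\rho_k}.$$
On $E'_L$ we have $V\le(1+C\delta^{-3/4})|\sin\pi\nu|$. On the rest of $E'$, (7) gives $V\le\kappa_r/2$.

Comparing cell by cell, the sum $\sum_k\Pi(x,k)/\rho_k$ is at most the left side of (14). With the bounds on $V$, this proves the case $r=\infty$.

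For $r<\infty$, the same comparison on $E'$, with (14) applied at $\lambda_k$, gives
$$\int_{E'}V^r\,\Pi(\cdot,k)\,ds\le\kappa_r^r\,\frac{1-\delta_k^{-1/2}}{1-\delta_k^{-2/3}}\le\kappa_r^r.$$
Since $\sum_k\Pi(x,k)/\rho_k\le1$, Jensen's inequality gives $(\sum\Pi\,b_k/\rho_k)^r\le\sum\Pi\,b_k^r/\rho_k$. Integration over $E'$ completes the proof. ∎

From now on $q\le p$ and $\gamma=1/q-1/p$, except in the proof of Proposition III.3. For $\mu>0$, let $U_\mu$ be the continuous function that has form $(\mu,q)$ on $I$, has form $(1,p)$ on $J$, and is affine on $[-1,1]$ and on $[T-1,T+1]$. It is admissible when $\Lambda\ge C(1+|\log\mu|)$. By Lemma A.1(c) and (3),
$$\nu(T)=N_\mu+O(L),\qquad N_\mu:=T+\pi^{-2}\big(\gamma\log^2T+\ell\log(1/\mu)\big).\tag{15}$$
Lemma A.1(d) applies with $\beta=1-2/p$.

**Lemma A.4.** *For such $\mu$ and $\Lambda$ there is a linear operator $K:PW^p\to L^q(I)$ that agrees with $\Gamma$ on a subspace of codimension at most $N_\mu+O(L)$ and satisfies*
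$$\|Kf\|_{L^q(I)}\le\mu\ell^\gamma\frac{\kappa_q}{\kappa_p}\|f\|_{L^p(J)}.$$

*Proof.* Take $U=U_\mu$, $E=J$ and $Z=\{k:\lambda_k\in J_L\}$. Define $Kf=R_ISF_{c(f/R_I)}$ on $I$. The bound follows from Lemma A.3, (8) and Lemma A.2, since $|R_I|\ge1$ on $J_{L-1}$.

Require $f$ to vanish to order $L$ at $0$ and $T$, so that $g=f/R_I\in PW^p$. Require also that $g(\lambda_k)=0$ for $k\notin Z$. These are $\nu(T)+O(L)$ linear conditions.

The residues $c_k=g(\lambda_k)/S'(\lambda_k)$ satisfy $[c]_p<\infty$, by the Plancherel–Pólya theorem. The function $g/S-F_c$ is entire. Both of its terms grow at most linearly outside the discs of Lemma A.1(d), so it is a polynomial of degree at most one. Two further linear conditions make it vanish. Then $g=SF_c$, so $c(g)=c$ and $Kf=\Gamma f$. ∎

The last lemma is the usual application of Borsuk's theorem to widths [14].

**Lemma A.5.** *Let $v\mapsto f_v\in L^q(I)$ be an odd continuous map on the unit sphere of an $n$-dimensional normed space. Let $\Phi_1,\dots,\Phi_k$ be odd continuous scalar functions on that sphere. If $\mathcal U\subset L^q(I)$ is a subspace with $\dim\mathcal U+k<n$, then there is a common zero $v$ of the $\Phi_i$ with $\operatorname{dist}(f_v,\mathcal U)=\|f_v\|_{L^q(I)}$.*

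*Proof.* The span of $\mathcal U$ and the $f_v$ is separable, so it has strictly convex norms arbitrarily close to the given one. For each such norm, the best approximation to $f_v$ from $\mathcal U$ is odd and continuous in $v$. By Borsuk's theorem it has a common zero with the $\Phi_i$. Pass to the limit, using compactness of the sphere. ∎

### Proof of Theorem III.1

Here $\gamma=0$. Take $\Lambda=C(1+|\log\mu|)$. Then $L\lesssim(1+|\log\mu|)^{200}$, and the hypothesis on $T$ ensures $T\ge L^2$.

**Part a: upper bound.** For $p<\infty$, put $D=\epsilon^p\Gamma+(1-\epsilon^p)K$. By convexity and Lemma A.4,
$$\|Df\|_{L^p(I)}^p\le\epsilon^p\|f\|_{L^p(I)}^p+(1-\epsilon^p)\mu^p\|f\|_{L^p(J)}^p=\epsilon^p\|f\|_p^p.$$
For $p=\infty$, put $D=K$. In both cases $\|D\|\le\epsilon$, and $\Gamma-D$ has rank at most $N_\mu+O(L)$. Hence $\mathcal N_{p,p}(\epsilon,T)\le N_\mu+O(L)$.

**Part b: lower bound.** Take $U=U_\mu$, $E=I$ and $Z=\{k:\lambda_k\in I_L\}$. Consider the functions $f=R_JSF_c$ for which $F_c$ vanishes to order $L$ at both poles of $R_J$. They form a space of dimension at least $|Z|-2L=N_\mu-O(L)$.

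These functions are entire. By Lemma A.1(d), each is bounded by a multiple of $(1+|z|)^{-2/p}e^{\pi|\operatorname{Im}z|}$, so it lies in $PW^p$. Lemmas A.3 and A.2 give
$$\|f\|_{L^p(J)}\le\kappa_p[c]_p\le\mu^{-1}\|SF_c\|_{L^p(I_{L-1})}\le\mu^{-1}\|f\|_{L^p(I)}.$$
Therefore $\|\Gamma f\|\ge\epsilon\|f\|_p$ on this space.

Apply the construction at a level $\epsilon'\in(\epsilon,1)$ so close to $\epsilon$ that $N_\mu$ changes by at most $1$. Lemma A.5 then gives $\mathcal N_{p,p}(\epsilon,T)\ge N_\mu-O(L)$. ∎

### Proof of Theorem III.2

Take $\Lambda=C\log\ell$. Then $L\asymp(\log\ell)^{200}$, so $L\to\infty$ and $L=o(\ell)$.

**Part a: upper bound.** Apply Lemma A.4 with $\mu=\epsilon\kappa_p/(\kappa_q\ell^\gamma)$. Then $\|K\|\le\epsilon$, so $\mathcal N_{p,q}(\epsilon,T)\le N_\mu+O(L)$. This $N_\mu$ is the main term in the theorem.

**Part b: a nonlinear family of signals.** For the lower bound we let the envelope depend on the coefficients, so that the signal is spread evenly over $J$ in the variable $s$.

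Fix $\epsilon'>\epsilon$ and put
$$\mu=\frac{\epsilon'\kappa_p}{\kappa_q\ell^\gamma},\qquad N=\lfloor N_\mu\rfloor,\qquad Z=\{2L,\dots,N-2L\},\qquad s_k=\log\frac k{N-k}.$$
For $v=(v_k)_{k\in Z}$ with $\sum|v_k|=1$, define
$$G_v(s)=\ell^{-1}+\ell\sum_{k\in Z}|v_k|P(s-s_k).$$
Then $\ell^{-1}\le G_v\le\ell$, $|G_v'|\le G_v/2$ and $\int_{J_L}G_v\,ds\le\ell+1$. All estimates below are uniform in $v$.

Let $U=U_\mu$ on $I_1$ and $U=U_\mu+\theta-\log G_v(s)$ on $J_1$, and interpolate affinely across the two remaining intervals. This function is admissible for $|\theta|\le2\log\ell$. By Lemma A.1(c) and (15),
$$\nu(T)=N+\pi^{-2}\int_{J_L}(\theta-\log G_v)\,ds+O(L).$$
The left side is affine in $\theta$. It is less than $N$ at $\theta=-2\log\ell$ and greater than $N$ at $\theta=2\log\ell$. So there is a unique $\theta=\theta(v)$ with $\nu(T)=N$, and it is even and continuous in $v$. We use this value. From $\log G_v\le G_v-1$ and (3) we get $\theta\le CL/\ell=o(1)$.

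Since $\nu(0)=0$ and $\nu(T)=N$, Lemma A.1(a) gives, for $k\in Z$,
$$\lambda_k=k+O(k^{1/10}),\qquad T-\lambda_k=N-k+O\big((N-k)^{1/10}\big).$$
Hence $\lambda_k\in I_L$ and $s(\lambda_k)=s_k+o(1)$.

Put $c_k=\rho_k^{1/2}v_k/\pi$, so that $a_k/\rho_k=|v_k|$ and $[c]_1=1-o(1)$. Let $f_v$ be $R_JSF_c$ minus its principal parts at the two poles of $R_J$. By Lemma A.1(e), both $f_v\in C[0,T]$ and the $2L$ coefficients of these principal parts are continuous in $v$. They are also odd in $v$.

Suppose these $2L$ coefficients vanish. Then $f_v=R_JSF_c$, and $f_v\in PW^p$ as in the previous proof. By Lemma A.2 and (8),
$$\|f_v\|_{L^q(I)}\ge\mu\kappa_q[c]_q\ge(1-o(1))\,\mu\kappa_q\ell^{1/q-1}.$$
On $J$, (9) and $|P'|\le P/2$ give $|F_c|\le(1+o(1))\rho^{-1/2}G_v/\ell$. The factor $G_v$ cancels against the envelope of $S$, so
$$|f_v|\le(1+o(1))\,\ell^{-1}\rho^{-1/p}|\sin\pi\nu|\quad\text{on }J_L.$$
On $J\setminus J_L$, (7) and (9) give $|f_v|\le e^{-L/10}$, which contributes $o(1/\ell)$ to the norm. Summing over cells,
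$$\|f_v\|_{L^p(J)}\le(1+o(1))\,\kappa_p\ell^{1/p-1}.$$
Thus $f_v\neq0$, and by the choice of $\mu$,
$$\|f_v\|_{L^q(I)}\ge(1-o(1))\,\epsilon'\|f_v\|_{L^p(J)}.\tag{16}$$

**Part c: lower bound.** It remains to make $\|f_v\|_{L^p(I)}$ negligible. We use a thresholding device familiar from the theory of nonlinear widths.

Fix a small $\xi>0$ and a positive integer $n$, both independent of $T$. Divide $I$ into equal intervals of length between $\xi/2$ and $\xi$, with midpoints $x_j$. Let $t$ be the $(n+1)$th largest of the numbers $|f_v(x_j)|$, and put
$$u_j=(|f_v(x_j)|-t)_+\operatorname{sgn}f_v(x_j).$$
The $n$ functions $\sum_jx_j^iu_j$, $0\le i<n$, are odd and continuous in $v$. At most $n$ of the $u_j$ are nonzero. So if these $n$ functions vanish, Vandermonde's determinant shows that all $u_j=0$. In that case $t=\max_j|f_v(x_j)|$, and this maximum is attained at least $n+1$ times.

Let $\mathcal U$ be a subspace realising $\mathcal N_{p,q}(\epsilon,T)$, and suppose that $\dim\mathcal U+2L+n<|Z|$. Lemma A.5 provides a $v$ that satisfies all $2L+n$ equations and for which $f=f_v/\|f_v\|_p$ obeys
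$$\|f\|_{L^q(I)}=\operatorname{dist}(\Gamma f,\mathcal U)\le\epsilon.$$

We have $|f'|\le C_1$ for a constant $C_1$. If $\max_j|f(x_j)|\ge C_1\xi$, then $|f|\ge C_1\xi/2$ on $n+1$ of the intervals, and so
$$\epsilon^q\ge(n+1)(\xi/2)(C_1\xi/2)^q.$$
Choose $n$ so large that this is impossible. Then $|f|\le2C_1\xi$ on $I$, and
$$\|f\|_{L^p(I)}\le\xi':=(2C_1\xi)^{1-q/p}\epsilon^{q/p}.$$
Hence $\|f\|_{L^p(J)}\ge1-\xi'$, and (16) gives $\epsilon\ge(1-o(1))(1-\xi')\epsilon'$. For sufficiently small $\xi$ and large $T$ this is a contradiction.

We conclude that $\mathcal N_{p,q}(\epsilon,T)\ge|Z|-2L-n=N_\mu-o(\log T)$. This $N_\mu$ differs from the one in Part a by $2\pi^{-2}\log(\epsilon'/\epsilon)\log T$. Letting $\epsilon'\downarrow\epsilon$ completes the proof. ∎

### Proof of Proposition III.3

Let $w$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-\pi,\pi]$ and vanishes outside $[-2\pi,2\pi]$. For $0<\theta<1/3$, put $\psi(x)=2\theta w(\theta x)\cos\pi x$.

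Let $f\in PW^p$ with $\|f\|_p\le1$. Young's convolution inequality gives $\|\psi*f\|_q\lesssim\theta^{1/p-1/q}$, which is at most $\epsilon/2$ for small $\theta$. The function $f-\psi*f$ has type at most $(1-\theta)\pi$ and has $L^q$ norm $O(1)$. After rescaling, Theorem III.1 approximates all such functions to within $\epsilon/2$ in $L^q(I)$ by a subspace of dimension $(1-\theta)T+o(T)$. ∎

### Proof of Corollary III.1

Let $p<\infty$. The level $\Psi_p(x)$ corresponds to $\mu=e^{-\pi^2x/2}$. Put $x=(m-T)/\log T$ and suppose first that $|x|\le\log\log T$. Let $\tau=C(1+|x|)^{400}/\log T$ with $C$ large. Theorem III.1 gives
$$\mathcal N_{p,p}(\Psi_p(x-\tau),T)<m\le\mathcal N_{p,p}(\Psi_p(x+\tau),T).$$
Hence $\Psi_p(x+\tau)\le\epsilon_m\le\Psi_p(x-\tau)$. Since $\tau=o(1)$ and $|\Psi_p'(x)|\lesssim e^{-|x|}$, we obtain $|\epsilon_m-\Psi_p(x)|\lesssim1/\log T$.

At the two ends of this range, $\Psi_p$ is within $O(1/\log T)$ of $1$ and of $0$. Monotonicity and $0\le\epsilon_m\le1$ cover the remaining $m$.

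For $p=\infty$, argue in the same way for $0\le x\le\log\log T$, using $\mathcal N_{\infty,\infty}(1,T)=0$ when $x\le\tau$. Monotonicity again covers the rest.

It follows that
$$\frac{\log T}n\big(\epsilon_{m-\lfloor n/2\rfloor}-\epsilon_{m+\lceil n/2\rceil}\big)$$
differs by $O(1/n)$ from the mean of $-\Psi_p'$ over an interval of length $n/\log T$ containing $x$. For $p<\infty$,
$$-\Psi_p'(x)=\tfrac{\pi^2}2\,u(1+u)^{-1-1/p},\qquad u=e^{p\pi^2x/2}.$$
This tends to zero as $x\to\pm\infty$ and has its only maximum at $u=p$. For $p=\infty$ the supremum of $-\Psi_\infty'$ is approached only as $x\downarrow0$.

Since $1/n\to0$ and $n/\log T\to0$, every maximising index satisfies $x\to2\log p/(p\pi^2)$. ∎
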